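# Generic optimality conditions for nonconvex pessimistic semivectorial bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pessimistic bilevel problems in which the follower returns a weakly efficient point of a constrained, possibly nonconvex, multiobjective program. The data are $C^3$ and definable in an o-minimal structure (for example, polynomial), and the follower's variable ranges over a compact set. We perturb the data by polynomials of an explicit degree. Outside a closed set of perturbations of lower dimension, every local solution that is Mangasarian–Fromovitz regular at both levels satisfies an exact KKT-type multiplier rule. The rule involves derivatives of order at most two and at most $n+1$ worst-case responses, where $n$ is the number of upper-level variables. Only finitely many points satisfy it. The dimensions are arbitrary, and no calmness, semicontinuity, linear independence or second-order condition is assumed. Examples show that, on open sets of problems, the known first-order conditions fail and the pessimistic value function is not Lipschitz at a solution.

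**MSC:** 90C26; 90C29; 90C31; 90C46

**Keywords:** semivectorial bilevel programming; pessimistic solution; weakly efficient solution; genericity; sensitivity analysis; optimality condition

## 1 Introduction

In a bilevel problem a leader fixes a decision $x\in\mathbb R^n$, and a follower answers with $z\in\mathbb R^m$. When the follower has several objectives, the problem is called semivectorial, after Bonnel and Morgan [1]. The follower then usually has a continuum of rational answers, and a cautious leader plans for the worst of them:

$$\min_{x\in X}\ \varphi(x),\qquad \varphi(x)=\max\{F(x,z)\mid z\in W(x)\},\qquad X=\{x\mid G(x)\le 0\}. \tag{1.1}$$

Here $W(x)$ is the set of weakly efficient solutions of

$$\mathbb R^l_+\text{-}\min_z f(x,z)\quad\text{s.t. } z\in K(x)=\{z\in B\mid g(x,z)\le 0\}. \tag{1.2}$$

Thus $z\in W(x)$ if $z\in K(x)$ and no $w\in K(x)$ satisfies $f_k(x,w)<f_k(x,z)$ for all $k$. The maps $f$, $g$, $G$ have $l$, $p$, $q$ components. Two hypotheses are used throughout.

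**Hypothesis 1** The set $B\subset\mathbb R^m$ is a closed ball.

**Hypothesis 2** The maps $F,G,f,g$ are $C^3$ and definable in one o-minimal structure on the real field. For instance, they may be polynomial or $C^3$ semialgebraic.

In [2], Dempe *et al.* obtained optimality conditions for the optimistic version of (1.1) by weighted-sum scalarization. Dempe and Mehlitz [3] showed that this scalarization can create artificial local solutions. The pessimistic problem was treated by Liu *et al.* [4, Theorem 4.4 and Corollary 4.1]. Besides Mangasarian–Fromovitz regularity, their conditions for (1.1) require a convex lower level, calmness of the value function constraint, a coderivative qualification condition, and inner semicompactness or inner semicontinuity of a solution map. Their proof passes through Lipschitz continuity of the value function, as do the lower subdifferential conditions of Dempe *et al.* [5, 6] for scalar lower levels. More recently, Stein and Zemkoho [7] derived new conditions for a scalar convex lower level with $F(x,\cdot)$ concave. Yang *et al.* [8] studied Clarke stationarity for a scalar lower level when the value function is locally Lipschitz.

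Such assumptions exclude more than exceptional problems. The conclusion of [4] fails on an open set of strongly convex problems (Example 5.1). On another open set, $\varphi$ is not Lipschitz at a local solution (Example 5.2). This raises the question of which multiplier rule holds for a typical problem.

For optimistic problems with a scalar nonconvex lower level, Mirrlees [9] and Ye and Zhu [10] combined adjoint terms with comparisons between lower-level solutions. Jongen and Shikhman [11] and Ke *et al.* [12] proved genericity results for such problems when $n=1$. Bolte *et al.* [13] and Drusvyatskiy *et al.* [14] described generic single-level semialgebraic problems. Their results do not express subgradients of a function such as $\varphi$ in terms of $F$, $f$ and $g$. We know of no published generic multiplier rule for (1.1).

Our main result, Theorem 4.1, gives such a rule for all $n,m,l,p,q$. It applies after a generic polynomial perturbation of $F,f,g$, and of the qualification conditions in [4] it keeps only Mangasarian–Fromovitz regularity. Every worst-case response receives a positive weight, so there is no abnormal case. Lower-level multipliers may be nonunique and lower-level Hessians may be singular, yet third derivatives never enter the rule. The rule has only finitely many solutions $x$. The price, compared with [4], is Hypothesis 2 and genericity: nothing is asserted about a problem in the exceptional set.

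The multiplier is the derivative of the optimal value with respect to the follower's data. Smooth dependence on a generic parameter is a standard device in tame optimization [13, 14], and our work lies in finding the form of this derivative. To do so we add small multiples of the leader's objective to the follower's objectives, an idea that goes back to Molodtsov [15]; see also [16].

Section 2 contains definitions and auxiliary lemmas. Section 3 introduces the perturbed problem and its optimal value function. Section 4 gives the sensitivity analysis and the optimality conditions. Section 5 treats a special case and two examples.

## 2 Preliminaries

### 2.1 Weakly efficient solutions and rivals

Put $h=(f,g)$ and $\mathbf 1=(1,\dots,1,0,\dots,0)\in\mathbb R^l\times\mathbb R^p$. The two blocks of a vector $\mu\in\mathbb R^{l+p}$ are denoted by $\mu_f$ and $\mu_g$, and likewise for maps. Gradients are rows. When $x$ is fixed we omit it, and $\nabla$ means $\nabla_z$.

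**Definition 2.1** A point $x\in X$ is *regular* if $\emptyset\ne W(x)\subset\operatorname{int}B$ and the Mangasarian–Fromovitz constraint qualification (MFCQ) holds for $G\le0$ at $x$ and for $g(x,\cdot)\le0$ at every point of $W(x)$.

For convex lower-level constraints, the last requirement is Slater's condition.

**Definition 2.2** Fix $x$.

- The maximizers of $F$ on $W$ are the *worst-case responses*. They form the set $Z$.
- A *rival* of $z\in Z$ is a point $w\in K$ with $f(w)\le f(z)$. In particular, $z$ is its own rival.
- $Q\supset Z$ is the set of all rivals of points of $Z$.
- A point $z\in Z$ is *separated* if it has no other rival in $Z$ and is not a rival of another point of $Z$.

For a rival $w$ of $z$, put

$$I(z,w)=\{k\le l\mid f_k(w)=f_k(z)\}\cup\{l+i\mid g_i(w)=0\},$$

$$\Lambda^\pm(z,w)=\{\mu\mid \operatorname{supp}\mu\subset I(z,w),\ \mu^\top\nabla h(w)=0\},\qquad \Lambda(z,w)=\Lambda^\pm(z,w)\cap\mathbb R^{l+p}_+ .$$

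For perturbed data $h^\varepsilon$, we write $K^\varepsilon$ and $W^\varepsilon$ for the feasible and weakly efficient sets. Limits are taken along sequences $\varepsilon\downarrow0$, and we pass to subsequences freely. In such arguments primed points depend on $\varepsilon$.

**Lemma 2.1** *Let $x$ be regular and let $h^\varepsilon\to h$ in $C^1(B)$.*

(i) *For any $r\in\mathbb R^l$, the minimizers of $\max_k(f_k-r_k)$ on $K$ belong to $W$. For each $z\in K$ there is $w\in W$ with $f(w)\le f(z)$. Every rival $w$ of $z\in Z$ lies in $W$, and $\Lambda(z,w)$ contains some $\mu$ with $\mu_f\ne0$.*

(ii) *If $w'\to w\in W$, there are $w''\in K^\varepsilon$ with $|w''-w'|\le C\max_i g_i^\varepsilon(w')^+$ for small $\varepsilon$. The constant $C$ depends only on $g$ and $w$.*

(iii) *Cluster points of sequences $z'\in W^\varepsilon$ belong to $W$.*

*Proof* (i) A strictly dominating point would have a smaller value of $\max_k(f_k-r_k)$. The choice $r=f(z)$ gives the second assertion. If $z\in Z$, the minimizers for this $r$ are exactly the rivals of $z$, and the KKT conditions give $\mu$.

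(ii) Move from $w'$ along an MFCQ direction at $w$.

(iii) A cluster point is feasible. If it is not in $W$, then by (i) some $w\in W$ strictly dominates it. By (ii), nearby points of $K^\varepsilon$ strictly dominate $z'$, a contradiction. □

### 2.2 Tools from tame geometry and linear inequalities

We use the following facts from [17]. Sets described by first-order formulas in definable data are definable. A definable subset of a Euclidean space with empty interior has a closure of lower dimension, and so is nowhere dense and of measure zero. Definable families of nonempty sets have definable selections. For every finite $k$, a definable map on a nonempty open set is $C^k$ and of constant rank on some nonempty definable open subset.

Passing to such a subset is called *shrinking*. After shrinking, a given definable property holds everywhere or nowhere.

The *2-jet* of a map at a point consists of its value and its first two derivatives. The map is *flat* there if its 2-jet is zero. Polynomials of degree at most $4R$ can have arbitrary 2-jets at $R$ distinct points, with coefficients depending smoothly on the points and the jets. To see this, multiply the products $\prod_{w\neq z}|\cdot-w|^4$ by quadratic polynomials.

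For a matrix $J$, the *generators* of the cone $\{\mu\ge0\mid\mu^\top J=0\}$ are the vectors on its extreme rays with coordinate sum one. If $\mu$ is a generator, then every $\rho$ with $\rho^\top J=0$ and $\operatorname{supp}\rho\subset\operatorname{supp}\mu$ is a multiple of $\mu$.

**Lemma 2.2** *Let $\theta\ge0$, and let $\mu^\top\sigma\ge-\theta$ for all generators $\mu$. Then there is $e$ with $Je\le\sigma+\theta$ componentwise and $|e|\le C|\sigma^-|$, where $C$ depends only on $J$.*

*Proof* The system is solvable by Farkas' lemma. By Hoffman's bound [18], the distance from $0$ to its solution set is at most $C$ times the violation at $0$. □

**Lemma 2.3** *Let $\ell_j,\dot\ell_j$ be finitely many pairs of linear forms on $\mathbb R^m$. Suppose that $\sum_j\lambda_j\dot\ell_j(u)=0$ whenever $\lambda$ has at most $m+1$ nonzero entries, $\sum_j\lambda_j\ell_j=0$, and $\ell_j(u)=0$ for $j\in\operatorname{supp}\lambda$. Then there is $C$ such that for every $u$ some $e$ satisfies*

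$$|e|\le C|u|,\qquad |\ell_j(e)-\dot\ell_j(u)|\le C|\ell_j(u)|\quad\text{for all } j.$$

*Proof* Order the forms so that $|\ell_j(u)|$ is nondecreasing. Keep those that are not in the span of their predecessors, and solve $\ell_j(e)=\dot\ell_j(u)$ for the kept forms, with $|e|\le C|u|$.

A discarded form $\ell_j$ gives a relation $\sum_i\lambda_i\ell_i=0$ in which $\lambda_j=1$ and the other nonzero entries belong to kept predecessors. By hypothesis, $\sum_i\lambda_i\dot\ell_i$ is a linear combination of the $\ell_i$ with $i\in\operatorname{supp}\lambda$. Hence

$$|\dot\ell_j(u)-\ell_j(e)|=\Big|\sum_i\lambda_i\dot\ell_i(u)\Big|\le C|\ell_j(u)|.$$

There are finitely many orderings, so $C$ is uniform. □

## 3 Optimal value function of the perturbed problem

Let $R=(n+1)(n+m+1)$, and let $\mathcal P$ be the space of polynomials in $z$ of degree at most $8R$. For $\pi=(b,a,c)\in\Pi=\mathbb R^n\times\mathcal P\times\mathcal P^{l+p}$, let $(P_\pi)$ be problem (1.1) with the data

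$$F_\pi(x,z)=F(x,z)+b^\top x+a(z),\qquad h_\pi(x,z)=h(x,z)+c(z). \tag{3.1}$$

Until Section 4.4, $x(\pi)$ is a definable selection of regular local solutions of $(P_\pi)$ on a nonempty open set $\mathcal O\subset\Pi$. Put $v(\pi)=\varphi_\pi(x(\pi))$. Let $Z(\pi)$ and $Q(\pi)$ be the sets of Definition 2.2 at $x(\pi)$.

After shrinking, $x$ and $v$ are $C^3$, and $D_ax$, $D_bx$ and the derivative of $\pi\mapsto(x(\pi),c)$ have constant rank. We may also assume that a radius of local optimality depends continuously on $\pi$. For each $\bar\pi\in\mathcal O$ it follows that

$$\varphi_\pi(x)\ge v(\pi)\quad\text{for all }\pi\text{ near }\bar\pi\text{ and all }x\in X\text{ near }x(\bar\pi). \tag{3.2}$$

**Proposition 3.1** *After shrinking, $Z(\pi)$ has at most $n+1$ points, and each of them has at most $n+m$ other rivals.*

*Proof* Fix $\bar\pi$ and let $\dot a\in\ker D_ax$. By constant rank, $\dot a$ is tangent to a curve along which $b$, $c$ and $x$ are constant. The set $W$ is then constant too. For $z\in Z(\bar\pi)$ we have $v(\pi)\ge F_\pi(x,z)$ along the curve, with equality at $\bar\pi$. Thus $\dot a(z)=D_av\,\dot a$. So all polynomials in a subspace of codimension at most $n$ are constant on $Z(\bar\pi)$. By interpolation, $|Z(\bar\pi)|\le n+1$.

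Suppose that, on an open set, some $z(\pi)\in Z(\pi)$ has $n+m+1$ other rivals $w_j(\pi)$. We may choose all these points as $C^1$ functions. Fix $\bar\pi$, and take $0\ne\mu_j\in\Lambda(z,w_j)$ at $\bar\pi$. The function

$$\pi\mapsto\mu_j^\top h_\pi(x(\pi),w_j(\pi))-\mu_{j,f}^\top f_\pi(x(\pi),z(\pi))$$

is nonpositive and vanishes at $\bar\pi$, so its derivative there is zero. Since $\mu_j^\top\nabla h_{\bar\pi}(w_j)=0$, we get

$$\mu_j^\top\dot c(w_j)-\mu_{j,f}^\top\dot c_f(z)=0\quad\text{whenever } D_cx\,\dot c=0\text{ and }D_cz\,\dot c=0.$$

These are $n+m+1$ independent functionals vanishing on a subspace of codimension at most $n+m$, which is impossible. □

After further shrinking, $Z(\pi)=\{z_1(\pi),\dots,z_N(\pi)\}$, and $Q(\pi)$ consists of a fixed number, at most $R$, of distinct points that are $C^3$ functions of $\pi$.

By (3.2), $D_bv\,\dot b=\dot b^\top x$ and $D_av\,\dot a\le\max_t\dot a(z_t)$. Hence there is a unique probability vector $\nu(\pi)$ with

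$$Dv(\pi)(\dot b,\dot a,d)=\dot b^\top x+\sum_t\nu_t\dot a(z_t)+T_\pi(d),\qquad T_\pi:=D_cv(\pi). \tag{3.3}$$

Shrink so that $\nu$ is $C^3$, each $\nu_t$ is positive or identically zero, and $\zeta=(x,\nu,z_1,\dots,z_N)$ has constant rank with respect to $(b,a)$. Differentiating (3.3) gives

$$D^2v[(\dot b,\dot a,0),\dot\pi]=\dot b^\top Dx\,\dot\pi+\sum_t\big(\dot a(z_t)\,D\nu_t\dot\pi+\nu_t\nabla\dot a(z_t)\,Dz_t\dot\pi\big). \tag{3.4}$$

**Proposition 3.2** *For every $\pi\in\mathcal O$, all $\nu_t$ are positive, and there is $\kappa>0$ such that*

$$F_\pi(x(\pi),w)\le v(\pi)-2\kappa|w-z_t(\pi)|^2\quad\text{for weakly efficient } w\text{ near } z_t(\pi). \tag{3.5}$$

*Moreover, $D\zeta\,\dot\pi=0$ if and only if* (3.4) *vanishes for all $(\dot b,\dot a)$.*

*Proof* Put $\psi_\pi=\prod_{t:\nu_t>0}|\cdot-z_t(\pi)|^2$ and $\dot\pi=(0,\psi_\pi,0)$. By (3.3) and (3.4), $Dv\,\dot\pi=0$ and $D^2v[\dot\pi,\cdot]=0$. Symmetry of $D^2v$, (3.4) and interpolation then give $Dx\,\dot\pi=0$ and $\nu_tDz_t\dot\pi=0$.

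The flow of $\dot\pi$ therefore preserves $x$, $c$, $v$ and $\psi_\pi$. Consequently $F_\pi+\tau\psi_\pi\le v(\pi)$ on $W$ for small $\tau>0$. So $\psi_\pi$ vanishes on $Z(\pi)$, all $\nu_t$ are positive, and (3.5) holds. The last assertion now follows from (3.4). □

**Definition 3.1** The response $z_t$ is *sharp* at $\pi$ if, for some $\kappa>0$, we have $F_\pi(x(\pi),w)\le v(\pi)-\kappa|w-z_t(\pi)|$ for all weakly efficient $w$ with $|w-z_t(\pi)|\le\kappa$.

We shrink a last time, so that each $z_t$ is either sharp throughout $\mathcal O$ with a uniform constant, or sharp nowhere in $\mathcal O$.

## 4 Main results

Fix an arbitrary $\bar\pi=(\bar b,\bar a,\bar c)\in\mathcal O$ and put $\bar x=x(\bar\pi)$. In Sections 4.1–4.3, the symbols $F,h,K,W,Z,Q,T$ refer to $(\bar x,\bar\pi)$. We subtract a constant so that $F=0$ on $Z$, and we also write $\nu_z$ for $\nu_t$ when $z=z_t$.

For $d\in\mathcal P^{l+p}$ and $h^\varepsilon=h+\varepsilon d$, inequality (3.2) gives

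$$\max_{W^\varepsilon}F\le o(\varepsilon)\quad\Longrightarrow\quad T(d)\le0. \tag{4.1}$$

By Lemma 2.1(iii), it suffices to check the premise along sequences $z'\in W^\varepsilon$ that converge to a point of $Z$.

The second derivatives in our rule will come from the following objects.

**Definition 4.1** A *contact* at $z\in Z$ is a family of at most $m+2$ triples $(w_j,\mu_j,u_j)$, with $u_j\in\mathbb R^m$, such that:

- each $w_j\in Z$ is a rival of $z$, with repetitions allowed, and $\mu_j\in\Lambda^\pm(z,w_j)$;
- $\sum_j\mu_{j,f}=0$;
- for some $r\in\mathbb R^l\times\{0\}$, we have $\nabla h_i(w_j)u_j=r_i$ for all $j$ and all $i\in\operatorname{supp}\mu_j$.

Its *functional* is $d\mapsto\sum_j\mu_j^\top\nabla d(w_j)u_j$.

The basic example is the *simple contact* $(z,\mu,u),(z,-\mu,0)$, where $\mu\in\Lambda(z,z)$ and $\nabla h_i(z)u=0$ on $\operatorname{supp}\mu$. Its functional $\mu^\top\nabla d(z)u$ is the usual adjoint term. If all simple contact functionals at $z$ vanish on $d$, then for each $\mu\in\Lambda(z,z)$ there is $\rho$ with

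$$\operatorname{supp}\rho\subset\operatorname{supp}\mu,\qquad \mu^\top\nabla d(z)=\rho^\top\nabla h(z). \tag{4.2}$$

### 4.1 Sensitivity analysis for flat perturbations

Let $E$ equal $F+\kappa|\cdot-z|^2$ near each $z\in Z$, with $\kappa$ from (3.5), and let it equal $-1$ near $Q\setminus Z$.

**Proposition 4.1** (i) *If $d\in\mathcal P^{l+p}$ is flat on $Q$, then $T(d)=0$. Thus $T$ extends, through 2-jets, to all maps that are $C^2$ near $Q$.*

(ii) *Let $\bar x+\varepsilon\xi\in X$ for small $\varepsilon>0$. Let $U$ be a smooth vector field with compact support in $\operatorname{int}B$ that is constant near each point of $Q$. Let $d^\circ$ either be zero, or equal $(A(f-f(z^\circ)),0)$ near one separated point $z^\circ$ and zero near the rest of $Q$, where the matrix $A$ has nonnegative entries. Then*

$$T(d^\circ)\le\sum_{z\in Z}\nu_z\big(\nabla_xF(z)\xi+\nabla F(z)U(z)\big)+T(\nabla_xh\,\xi+\nabla h\,U). \tag{4.3}$$

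*Proof* Fix $\eta>0$. Let $h^\varepsilon=h+\varepsilon d_\varepsilon$, where $d_\varepsilon$ converges in $C^2(B)$ and $d_\varepsilon-d^\circ-\eta E\mathbf 1$ is flat on $Q$ for each $\varepsilon$. We claim that

$$z'\in W^\varepsilon,\quad z'\to z\in Z\quad\Longrightarrow\quad F(z')\le0\text{ for small }\varepsilon. \tag{4.4}$$

Put $s=|z'-z|$. By Lemma 2.1 we can choose, in turn:

1. $z''\in K$ with $|z''-z'|=\varepsilon\,o(s^2)$;
2. $w'\in W$ with $f(w')\le f(z'')$, converging to a rival $w$ of $z$;
3. $w''\in K^\varepsilon$ with $|w''-w'|=\varepsilon\,o(s'^2)$, where $s'=|w'-w|$.

Since $w''$ does not strictly dominate $z'$, some $k$ satisfies

$$0\le\frac{f_k^\varepsilon(w'')-f^\varepsilon_k(z')}{\varepsilon}\le d_k^\circ(w')-d_k^\circ(z'')+\eta\big(E(w')-E(z')\big)+o(s^2+s'^2).$$

If $w\notin Z$, the right side tends to $-\eta$. So $w\in Z$. Because $z^\circ$ is separated, either $z=w=z^\circ$ or neither point is $z^\circ$. In both cases $d^\circ_k(w')\le d_k^\circ(z'')$. By (3.5),

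$$F(z')+\kappa s^2\le-\kappa s'^2+o(s^2+s'^2),$$

which proves (4.4).

(i) Let $P\in\mathcal P$ have the 2-jets of $E$ on $Q$. Apply (4.4) with $d^\circ=0$ and $d_\varepsilon=d+\eta P\mathbf 1$. By (4.1), $T(d)+\eta T(P\mathbf 1)\le0$. Let $\eta\downarrow0$, and repeat with $-d$.

(ii) For small $\varepsilon$, the map $\mathrm{id}+\varepsilon U$ is a diffeomorphism of $B$ and a translation near each point of $Q$. By interpolation, choose $c_\varepsilon\in\mathcal P^{l+p}$ such that

$$h^\varepsilon(w):=(h_{\bar\pi}+c_\varepsilon)(\bar x+\varepsilon\xi,\ w+\varepsilon U(w))$$

has the 2-jets of $h+\varepsilon(d^\circ+\eta E\mathbf 1)$ on $Q$. Since the data are $C^3$, we can take $c_\varepsilon$ of class $C^1$ in $\varepsilon$ with $c_0=0$, and $(h^\varepsilon-h)/\varepsilon$ converges in $C^2(B)$. The derivative $\dot c$ at $0$ has the 2-jets of $d^\circ+\eta E\mathbf 1-\nabla_xh\,\xi-\nabla h\,U$.

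Choose $\dot a$ with $\dot a(z)=-\nabla_xF(z)\xi-\nabla F(z)U(z)$ on $Z$, and put $\pi_\varepsilon=\bar\pi+(0,\varepsilon\dot a,c_\varepsilon)$. The change of variables and (4.4) give

$$\varphi_{\pi_\varepsilon}(\bar x+\varepsilon\xi)\le v(\bar\pi)+o(\varepsilon).$$

By (3.2) and (3.3), $\sum_z\nu_z\dot a(z)+T(\dot c)\le0$. Let $\eta\downarrow0$. □

Since $\bar\pi$ was arbitrary, part (i) holds at every point of $\mathcal O$. This allows us to change the third-order terms of the follower's data without moving the solution. Put

$$\chi_{t,\pi}=\prod_{w\in Q(\pi)\setminus\{z_t(\pi)\}}\frac{|\cdot-w|^4}{|z_t(\pi)-w|^4}.$$

**Lemma 4.1** (i) *Let $d_\pi\in\mathcal P^{l+p}$ be flat on $Q(\pi)$ and $C^1$ in $\pi$ on an open subset of $\mathcal O$. On that subset there is a $C^1$ vector field with $c$-component $d_\pi$ whose flow preserves $\zeta$. Its norm is at most $C|d_\pi|$, with $C$ locally uniform and independent of $d_\pi$.*

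(ii) *Let $z\in Z$, and let $\omega$ be a sufficiently small polynomial with terms of degrees three and four only. There are a polynomial $\chi\ge0$ with $\chi(z)=1$ and $|\chi|\le C$, and a point $\pi\in\mathcal O$, such that*

$$|\pi-\bar\pi|\le C|\omega|,\qquad \zeta(\pi)=\zeta(\bar\pi),\qquad c=\bar c+\chi\,\omega(\cdot-z)\mathbf 1 .$$

*Here $|\cdot|$ is a norm on the coefficients.*

(iii) *For $z\in Z$ there is $\kappa_1>0$ such that $\max_k(f_k(w)-f_k(z))\ge\kappa_1|w-z|^3$ for all $w\in K$ near $z$.*

*Proof* (i) Let $H$ be the Hessian of $v$ in $(b,a)$, and let $H'$ be the mixed block with $c$. By Proposition 3.2, $D\zeta(e,d)=0$ if and only if $He+H'd=0$. In particular, $H$ has constant rank.

Fix $\pi$ and put $d=d_\pi$. Any $e^*\in\ker H$ is tangent to a curve along which $c$ and $\zeta$ are constant. Then $Q$ is constant along this curve, so $T(d)=0$ along it. Differentiating gives $e^{*\top}H'd=0$. Since $H$ is symmetric, $H'd$ lies in its range. The required field is $(-H^+H'd_\pi,d_\pi)$, where $H^+$ is the pseudoinverse.

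(ii) Let $z=z_t$. Follow the field for $d_\pi=\chi_{t,\pi}\,\omega(\cdot-z_t(\pi))\mathbf 1$ for unit time. Let $\chi$ be the time integral of $\chi_{t,\pi}$.

(iii) Apply (ii) with $\omega(u)=\pm\eta u_i^3$, for $i=1,\dots,m$ and a fixed small $\eta>0$. In each case $z$ remains weakly efficient, so

$$\max_k(f_k(w)-f_k(z))\ge-\chi(w)\omega(w-z)\quad\text{for all } w\in K.$$

Take the largest of these $2m$ bounds. □

### 4.2 Sensitivity analysis at the worst-case responses

A priori, $T(d)$ may depend on the Hessians of $d$ on $Z$, which would put third derivatives into the rule. The next two propositions are the steps that exclude this. Let $\psi_z$ equal $|\cdot-z|^2$ near $z$ and zero near the rest of $Q$.

**Proposition 4.2** *If $z\in Z$ is sharp, then $T(\psi_z\mathbf 1)\ge0$.*

*Proof* Fix $\eta>0$ with $\eta\kappa<1$, and let $P\in\mathcal P$ have the 2-jets of $\eta E-\psi_z$ on $Q$. Then $P\le0$ on $W$ near $Q$, and

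$$\eta F-2|\cdot-z|^2\le P\le\eta F\quad\text{near } z. \tag{4.5}$$

It suffices to verify the premise of (4.1) for $d=P\mathbf 1$ and then let $\eta\downarrow0$.

Let $z'\in W^\varepsilon$ converge to a point of $Z$, and put $\Gamma=\max_k(f_k-f_k(z'))$. Then $z'$ minimizes $\Gamma+\varepsilon P$ on $K$. Given a continuous function $S$, put $S_-=\min(S,0)$, and let $w'$ minimize $\Gamma+S_-$ on $K$. Adding the two optimality inequalities gives

$$\varepsilon P(z')-S_-(z')\le\varepsilon P(w')-S_-(w'). \tag{4.6}$$

If $S(w')\ge0$, then $w'$ also minimizes $\Gamma$. Such points lie in $W$ and accumulate only in $Q$, so the right side of (4.6) is nonpositive for small $\varepsilon$. If $S(w')<0$, then $w'$ minimizes $\Gamma+S$, and so is weakly efficient for $h+S\mathbf 1$.

The choice $S=0$ gives $P(z')\le0$. If the limit of $z'$ is not $z$, this implies $F(z')\le0$.

Now let $z'\to z$, and suppose that $F(z')\ge\beta\varepsilon$ along a sequence, with $\beta>0$. Put $s=|z'-z|$. By (4.5), $\eta\beta\varepsilon\le2s^2$. Hence the coefficients of

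$$\omega(u)=-\frac{3\varepsilon}{s}\Big\langle\frac{z'-z}{s},u\Big\rangle^3+\varepsilon s^{-5/3}|u|^4$$

tend to zero. Take $\chi$ and $\pi$ from Lemma 4.1(ii), and let $S=\chi\,\omega(\cdot-z)$. Then $S(z')=-(3+o(1))\varepsilon s^2$. By (4.5) the left side of (4.6) is positive, so $S(w')<0$.

Since $\chi\ge0$, this forces $s':=|w'-z|<3s^{2/3}$. Moreover, $w'$ is weakly efficient at $(\bar x,\pi)$. Sharpness is uniform on $\mathcal O$ and $\pi\to\bar\pi$, so $F(w')\le-\kappa_2s'$ for a fixed $\kappa_2>0$. The right side of (4.6) is therefore at most

$$-\varepsilon\eta\kappa_2s'+C\varepsilon s'^3/s\le\varepsilon s'\big(-\eta\kappa_2+9Cs^{1/3}\big)\le0 .$$

This is a contradiction. □

**Proposition 4.3** *Let $z\in Z$ be a response that is not sharp.*

(i) *The point $z$ is not a rival of another point of $Z$.*

(ii) *Suppose that $d$ is flat on $Q\setminus\{z\}$, that $d(z)=0$, and that all simple contact functionals at $z$ vanish on $d$. Then $T(d)=0$.*

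*Proof* Let $z=z_t$.

*Step 1. There are points $\pi'$ arbitrarily close to $\bar\pi$, with the same $x$ and $c$, such that $z_t(\pi')\ne z$, while $z_j(\pi')=z_j$ and $\nabla F_{\pi'}(z_j)=\nabla F(z_j)$ for $j\ne t$.*

Let $u$ be a coordinate vector or its negative, and put $\dot a=\chi_{t,\pi}\langle u,\cdot-z_t(\pi)\rangle$. This polynomial vanishes on $Z(\pi)$.

Any $\xi\in\ker D_bx$ is tangent to a curve along which $x,a,c$ are constant. Along it $Z$ is constant, so $D_bz_j\,\xi=0$ for all $j$. By (3.4) and symmetry, $\xi^\top D_ax\,\dot a=0$. The matrix $D_bx$ is symmetric and has constant rank. Hence the field $(-(D_bx)^+D_ax\,\dot a,\ \dot a,\ 0)$ is $C^1$, and its flow preserves $x$ and $c$, and therefore $W$.

Along this flow, compare (3.5) at time $\tau_0$ with the maximality of $z_j(\tau)$ at time $\tau$. This gives

$$2\kappa|z_j(\tau)-z_j(\tau_0)|^2\le(a_\tau-a_{\tau_0})(z_j(\tau))-(a_\tau-a_{\tau_0})(z_j(\tau_0)).$$

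Thus $2\kappa|\dot z_j|^2\le\nabla\dot a(z_j)\dot z_j$. For $j\neq t$ we have $\nabla\dot a(z_j)=0$, so $z_j$ and $\nabla a(z_j)$ are constant.

Suppose that, for every $u$, the point $z_t$ were also constant on some interval $[0,\tau]$. Then $F+\tau\chi\langle u,\cdot-z\rangle\le0$ on $W$, for a polynomial $\chi$ with $\chi(z)=1$. These $2m$ inequalities would make $z$ sharp. This proves Step 1.

For $\pi'$ close to $\bar\pi$, the only point of $Q(\pi')$ near $z$ is $z_t(\pi')$. So $z\notin Q(\pi')$. For $j\ne t$, the rivals of $z_j$ are the same at $\pi'$ and at $\bar\pi$. This proves (i).

*Step 2. A curve through $\bar\pi$.*

Fix $\eta>0$. Let $E_1$ equal $1+\nabla F(z)(\cdot-z)$ near $z$ and zero near the rest of $Q$. For $\pi$ near $\pi'$, multiply $\chi_{t,\bar\pi}\prod_{w\in Q(\pi)}|\cdot-w|^4$ by a quadratic polynomial map so that the product $d_\pi$ has the 2-jet of $d-\eta E_1\mathbf 1$ at $z$. This is possible because $z\notin Q(\pi)$. The degree of $d_\pi$ is at most $8R$.

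Lemma 4.1(i) gives a curve $\pi'(\varepsilon)$ starting at $\pi'$ along which $\zeta$ is constant and $c=\bar c+\varepsilon d_\varepsilon$. Here $d_\varepsilon\to d_0$, and all $d_\varepsilon$ have the 2-jets of $d-\eta E_1\mathbf 1$ on $Q$.

Choose $\pi'$ inside a chart around $\bar\pi$ in which the constant-rank map $\pi\mapsto(x(\pi),c)$ is a projection. Then there is a $C^1$ curve $\pi(\varepsilon)$ starting at $\bar\pi$ with the same $x=\bar x$ and the same $c$ as $\pi'(\varepsilon)$. Put $h^\varepsilon=h+\varepsilon d_\varepsilon$ and

$$\delta_j=\nabla F(z_j)\,\frac{d}{d\varepsilon}z_j(\pi(\varepsilon))\Big|_{\varepsilon=0}.$$

Differentiating $v=F_\pi(\bar x,z_j)$ along $\pi(\varepsilon)$ and comparing with (3.3) gives

$$T(d)-\eta T(E_1\mathbf 1)=\sum_j\nu_j\delta_j . \tag{4.7}$$

The function $F_{\pi(\varepsilon)}-F$ has Lipschitz constant $O(\varepsilon)$ on $B$. By the maximality of $z_j(\pi(\varepsilon))$, we therefore have

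$$\delta_j\ge0\quad\text{if there are } z'\in W^\varepsilon \text{ with } z'\to z_j\text{ and }F(z')\ge-o(\varepsilon). \tag{4.8}$$

For $j\ne t$, the fixed point $z_j$ lies in $W^\varepsilon$ and maximizes $F_{\pi'(\varepsilon)}$ there. The first fact gives $\delta_j\ge0$. The second gives $\delta_j\le0$, because $\nabla F_{\pi'}(z_j)=\nabla F(z_j)$. So $\delta_j=0$.

*Step 3. We have $\delta_t\ge0$.*

Since $d_{\varepsilon,g}(z)=0$, the point $z$ lies in $K^\varepsilon$. Let $z'$ minimize $\max_k(f_k^\varepsilon-f^\varepsilon_k(z))$ on $K^\varepsilon$. Then $z'\in W^\varepsilon$, the minimum is nonpositive, and cluster points of $z'$ are rivals of $z$.

Suppose that $z'\to w\ne z$. Then $d_\varepsilon(z')\to0$, so $z'$ is within $o(\varepsilon)$ of $K$. Since $z\in W$ and $f_k^\varepsilon(z)=f_k(z)-\eta\varepsilon$, the minimum is at least $\eta\varepsilon-o(\varepsilon)>0$. This is impossible, so $z'\to z$.

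Put $u=z'-z$, $s=|u|$, $\theta=s^2+\varepsilon^2$ and $\lambda=\eta\varepsilon\nabla F(z)u$. On the rows $I(z,z)$ we have

$$h(z')-h(z)+\varepsilon\nabla d(z)u\le\lambda\mathbf 1+C\varepsilon\theta .$$

In particular $\nabla h(z)u\le C\theta$ on these rows. If $\mu$ is a generator of $\Lambda(z,z)$, then $\mu^\top\nabla h(z)u=0$, so $|\nabla h_i(z)u|\le C\theta$ on $\operatorname{supp}\mu$. By (4.2), $|\mu^\top\nabla d(z)u|\le C\theta$.

Lemma 2.2 now gives $e$ with $|e|\le C\varepsilon s$ and $\nabla h(z)e\le\varepsilon\nabla d(z)u+C\varepsilon\theta$. Hence

$$h(z'+e)-h(z)\le\lambda\mathbf 1+C\varepsilon\theta\quad\text{on } I(z,z).$$

Move $z'+e$ into $K$ by Lemma 2.1(ii) and apply Lemma 4.1(iii). We obtain $\kappa_3s^3\le\lambda+C\varepsilon\theta$ with $\kappa_3>0$. With constants depending on $\eta$, it follows that

$$F(z')\ge\frac{\lambda}{\eta\varepsilon}-Cs^2\ge\frac{\kappa_3s^3}{\eta\varepsilon}-C(s^2+\varepsilon^2)\ge-C'\varepsilon^2 .$$

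By (4.8), $\delta_t\ge0$.

Equation (4.7) gives $T(d)\ge\eta T(E_1\mathbf 1)$. Let $\eta\downarrow0$, and repeat with $-d$. □

### 4.3 Sensitivity analysis for general perturbations

**Proposition 4.4** *We have $T(d)\le0$ for every $d\in\mathcal P^{l+p}$ with the following properties.*

(a) *At each $z\in Z$, the components of $d_g(z)$ that belong to active constraints vanish. If $w\in Z$ is a rival of $z$ and $f_k(w)=f_k(z)$, then $d_k(w)=d_k(z)$.*

(b) *If $w\notin Z$ is a rival of $z\in Z$ and $\mu\in\Lambda(z,w)$, then $\mu^\top d(w)\le\mu_f^\top d_f(z)$.*

(c) *All contact functionals vanish on $d$.*

*Proof* For each nonsharp $z$, subtract from $d$ a polynomial that has the 2-jet of $d-d(z)$ at $z$ and is flat on the rest of $Q$. By Proposition 4.3(ii), this does not change $T(d)$. Properties (a) and (b) persist. So does (c) for contacts at sharp responses, since by Proposition 4.3(i) these involve only sharp points. We may thus assume that $d-d(z)$ is flat at each nonsharp $z$.

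Fix $0<\eta\le1$. For $M\ge0$, let $E^M$ equal

- $F+M|\cdot-z|^2$ near each sharp $z$;
- $F+\kappa|\cdot-z|^2+1$ near each nonsharp $z$;
- $-1$ near $Q\setminus Z$.

Let $P\in\mathcal P$ have the 2-jets of $E^M$ on $Q$. Put $\tilde h=h+\varepsilon d$ and $h^\varepsilon=\tilde h+\varepsilon\eta P\mathbf 1$. Let $z'\in W^\varepsilon$ tend to $z\in Z$, and put $u=z'-z$ and $s=|u|$. We show that $F(z')\le o(\varepsilon)$ for a suitable $M$. The constants $C$ below do not depend on $\eta$, on $M$ or on the sequence, and all estimates hold for sufficiently small $\varepsilon$.

*Step 1. A nearby point of $K$.*

If $z$ is not sharp, Lemma 2.1(ii) gives $z''\in K$ with $|z''-z'|=\varepsilon\,o(s^2)$.

Let $z$ be sharp. We apply Lemma 2.3 to two kinds of pairs. For each active constraint, take $\ell_i=\nabla h_i(z)$ and $\dot\ell_i=\nabla d_i(z)$. For each rival $w\in Z$ of $z$ and each generator $\mu$ of $\Lambda(z,w)$, choose $\rho$ as in (4.2) at $w$, and take

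$$\ell_{w\mu}=\mu_f^\top\nabla f(z),\qquad \dot\ell_{w\mu}=\mu_f^\top\nabla d_f(z)-\rho_f^\top\nabla f(z).$$

To check the hypothesis of that lemma, let $\lambda$ be a relation among at most $m+1$ of the forms $\ell$, and let these forms vanish at $u_0$. Put $r=(\nabla f(z)u_0,0)$. If $\lambda_{w\mu}\neq0$, then $\mu^\top r=0$. Since $\mu$ is a generator, there is $u_{w\mu}$ with $\nabla h_i(w)u_{w\mu}=r_i$ on $\operatorname{supp}\mu$. The triples

$$\Big(z,\ \big(\textstyle\sum\lambda_{w\mu}\mu_f,\ (\lambda_i)\big),\ u_0\Big)\qquad\text{and}\qquad(w,\ -\lambda_{w\mu}\mu,\ u_{w\mu})\quad(\lambda_{w\mu}\ne0)$$

form a contact at $z$. The value of its functional on $d$ is $\sum_j\lambda_j\dot\ell_j(u_0)$, which vanishes by (c).

Let $e$ be the vector that Lemma 2.3 associates with $u$. For an active constraint we have $|\ell_i(u)|\le-\tilde h_i(z')+C(s^2+\varepsilon^2)$. Therefore

$$h_i(z'+\varepsilon e)\le\tilde h_i(z')+C\varepsilon(|\ell_i(u)|+s^2)\le C\varepsilon(s^2+\varepsilon^2).$$

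By Lemma 2.1(ii), there is $z''\in K$ with

$$|z''-z'-\varepsilon e|\le C\varepsilon(s^2+\varepsilon^2). \tag{4.9}$$

In both cases $|z''-z'|=o(\varepsilon)$. Choose $w'\in W$ with $f(w')\le f(z'')$, converging to a rival $w$ of $z$. Put $u'=w'-w$, $s'=|u'|$ and $\theta=s^2+s'^2+\varepsilon^2$. Only the rows in $I(z,w)$ need attention, because the other objectives and constraints satisfy strict inequalities in the limit.

*Step 2. The cases in which $z$ and $w$ are not both sharp points of $Z$.*

Suppose that $w\notin Z$, or that $z$ is not sharp and $w\ne z$. By Proposition 4.3(i), $E^M(w)-E^M(z)\le-1$. By (a), (b) and Lemma 2.2, there is $e'$ with

$$\nabla h(w)e'+d(w)\le(d_f(z),0)\quad\text{on } I(z,w).$$

Correcting $w'+\varepsilon e'$ by $o(\varepsilon)$ gives $w''\in K^\varepsilon$ with $\tilde f_k(w'')\le\tilde f_k(z')+o(\varepsilon)$ for all $k$. Then $f^\varepsilon(w'')<f^\varepsilon(z')$, which is impossible.

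If $w=z$ is not sharp, the additive constants in the objectives cancel, and the proof of (4.4) gives $F(z')\le0$.

By Proposition 4.3(i), the only remaining case is that both $z$ and $w$ are sharp.

*Step 3. The case in which $z$ and $w$ are sharp.*

On $I(z,w)$ define the slack vectors

$$\sigma=(f(z''),0)-h(w')\ge0,\qquad\tilde\sigma=(\tilde f(z'),0)-\tilde h(w').$$

By (a), (4.9) and Taylor's formula,

$$\begin{aligned}\tilde\sigma-\sigma&=\varepsilon\big[(\nabla d_f(z)u-\nabla f(z)e,\,0)-\nabla d(w)u'\big]+O(\varepsilon\theta),\\ \nabla h(w)u'&=(\nabla f(z)u,\,0)-\sigma+O(\theta).\end{aligned} \tag{4.10}$$

Let $\mu$ be a generator of $\Lambda(z,w)$. Multiplying the second line by $\mu$ gives $\ell_{w\mu}(u)=\mu^\top\sigma+O(\theta)$. Multiplying the first line by $\mu$, and using (4.2) and the second line, gives

$$\mu^\top(\tilde\sigma-\sigma)=\varepsilon\big[\dot\ell_{w\mu}(u)-\ell_{w\mu}(e)+\rho^\top\sigma\big]+O(\varepsilon\theta).$$

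Since $\operatorname{supp}\rho\subset\operatorname{supp}\mu$, we have $|\rho^\top\sigma|\le C\mu^\top\sigma$. By the choice of $e$, it follows that

$$\mu^\top\tilde\sigma\ge(1-C\varepsilon)\mu^\top\sigma-C\varepsilon\theta\ge-C\varepsilon\theta .$$

Also $|\tilde\sigma^-|\le C\varepsilon\sqrt\theta$ by (4.10). Lemma 2.2 gives $e'$ with $|e'|\le C\varepsilon\sqrt\theta$ and $\nabla h(w)e'\le\tilde\sigma+C\varepsilon\theta$. Hence

$$\tilde h(w'+e')\le(\tilde f(z'),0)+C\varepsilon\theta\quad\text{on } I(z,w).$$

By Lemma 2.1(ii), there is $w''\in K^\varepsilon$ with $|w''-w'|\le C\theta$ and $\tilde f(w'')\le\tilde f(z')+C\varepsilon\theta$. This point does not strictly dominate $z'$ for $f^\varepsilon$, so $\eta P(z')\le\eta P(w'')+C\theta$.

Near $w$, the Lipschitz constant of $P$ is at most $|\nabla F(w)|+1$. Moreover, $P-E^M=o(\theta)$ at $z'$ and $w'$. Therefore

$$F(z')+Ms^2\le F(w')+Ms'^2+(C/\eta)\theta .$$

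Take $M=C/\eta$. Since $w$ is sharp, $F(w')+2Ms'^2\le0$ for small $\varepsilon$. Thus $F(z')\le M\varepsilon^2$.

*Step 4. Conclusion.*

By (4.1) and Proposition 4.2,

$$0\ge T(d)+\eta T(E^0\mathbf 1)+\eta M\sum_{z\text{ sharp}}T(\psi_z\mathbf 1)\ge T(d)+\eta T(E^0\mathbf 1).$$

Let $\eta\downarrow0$. □

### 4.4 Necessary optimality conditions

**Definition 4.2** A point $x\in X$ is *stationary* for (1.1) if $1\le|Z|\le n+1$, each $z\in Z$ has at most $n+m$ other rivals, and there are multipliers $\nu_z\in\mathbb R$, $\alpha\in\mathbb R^q$, $\beta_z\in\mathbb R^p$, $\mu_{zw}\in\mathbb R^{l+p}$ and $V_{zi}\in\mathbb R^m$ with the following properties.

(S1) We have $\nu_z>0$, $\sum_z\nu_z=1$, $\alpha\ge0$, $\alpha^\top G(x)=0$, and $\beta_{z,i}\,g_i(x,z)=0$ for all $z$ and $i$.

(S2) For each rival $w\ne z$ of $z$, the vector $\mu_{zw}$ is supported in $I(z,w)$. It belongs to $\Lambda(z,w)$ if $w\notin Z$.

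(S3) The functional $d\mapsto\sum_{z,i}\nabla d_i(z)V_{zi}$ is a finite sum of contact functionals.

(S4) If $z$ is separated, then $\nabla_zf_j(x,z)V_{zk}\le0$ for all $j,k\le l$.

(S5) With the multipliers held fixed, the function

$$\begin{aligned}\mathcal L=\alpha^\top G(x)+\sum_{z\in Z}\Big[&\nu_zF(x,z)+\beta_z^\top g(x,z)+\sum_{i=1}^{l+p}\nabla_zh_i(x,z)V_{zi}\\ &+\sum_{w\ne z\text{ rival of }z}\big(\mu_{zw}^\top h(x,w)-\mu_{zw,f}^\top f(x,z)\big)\Big]\end{aligned} \tag{4.11}$$

has zero derivative with respect to $x$ and with respect to every point of $Q$.

**Theorem 4.1** *Let Hypotheses* 1 *and* 2 *hold. There is a closed definable set $\Sigma\subset\Pi$ with $\dim\Sigma<\dim\Pi$ such that the following assertions hold for every $\pi\notin\Sigma$.*

(i) *Every regular local solution of $(P_\pi)$ is stationary for $(P_\pi)$.*

(ii) *Problem $(P_\pi)$ has only finitely many stationary points.*

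*Proof* Contact functionals are closed under scalar multiplication, and they lie in a space of dimension at most $(n+1)(l+p)m$. So this many contacts suffice in (S3), and stationarity is a definable property. A definable set is infinite exactly when one of its coordinate projections contains an interval. The sets on which (i) and (ii) fail are therefore definable, and it suffices to show that they have empty interior.

(i) Suppose that (i) fails on an open set. On it choose a definable selection $x(\pi)$ of regular local solutions that are not stationary. Shrink as in Section 3, and fix $\bar\pi$. Proposition 3.1 gives the required cardinalities.

Conditions (a)–(c) of Proposition 4.4 define a polyhedral cone on which $T\le0$. By Farkas' lemma,

$$T(d)=\sum_{z\in Z}\Big[\beta_z^\top d_g(z)+\sum_i\nabla d_i(z)V_{zi}+\sum_{w\ne z\text{ rival of }z}\big(\mu_{zw}^\top d(w)-\mu_{zw,f}^\top d_f(z)\big)\Big],$$

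with $\beta,\mu,V$ as in (S1)–(S3). Both sides depend only on 2-jets on $Q$, so the formula holds for all $C^2$ maps $d$. The weights $\nu_z$ are positive by Proposition 3.2.

We now use (4.3) three times.

- Take $\xi=0$, $d^\circ=0$ and both $U$ and $-U$. This shows that the derivatives of $\mathcal L$ with respect to the points of $Q$ vanish.
- Take $U=0$ and $d^\circ=0$. The linear form $\xi\mapsto\sum_z\nu_z\nabla_xF(z)\xi+T(\nabla_xh\,\xi)$ is nonnegative whenever $\nabla G_j(\bar x)\xi<0$ for all active $j$. MFCQ and Farkas' lemma give $\alpha$ and the equation in $x$.
- Take $\xi=0$ and $U=0$, and let $A$ have one nonzero entry. This gives (S4).

So $\bar x$ is stationary, a contradiction.

(ii) Suppose that (ii) fails on an open set. For some coordinate, say the first, the definable set

$$\{(\pi,\tau)\mid (P_\pi)\text{ has a stationary point with } x_1=\tau\}$$

has positive measure and hence nonempty interior. On an open subset, choose $x$, the points of $Q$, the multipliers and the contacts as $C^2$ functions of $(\pi,\tau)$. We may assume that their numbers, the rival relations and all supports are constant. Put $\hat v(\pi,\tau)=\varphi_\pi(x(\pi,\tau))$.

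Move along a curve in $(b,\tau)$, and apply the zero derivative in (S5) to the velocity of $x$ and of the points of $Q$. The terms with $\nu$ contribute $\dot{\hat v}-\dot b^\top x$. The terms with $\alpha$, $\beta$ and $\mu_{zw}$ contribute nothing, because each nonzero entry multiplies a function that vanishes identically along the curve.

For a contact, write $J_j=\nabla_zh_\pi(x,w_j)$. Since $\mu_j^\top J_j\equiv0$ and $\operatorname{supp}\dot\mu_j\subset\operatorname{supp}\mu_j$, its contribution is

$$\sum_j\mu_j^\top\dot J_ju_j=-\sum_j\dot\mu_j^\top J_ju_j=-\Big(\sum_j\dot\mu_{j,f}\Big)^{\!\top}r_f=0 .$$

Hence $\partial_{b_1}\hat v=x_1=\tau$ and $\partial_\tau\hat v=0$. This contradicts the symmetry of the second derivatives of $\hat v$. □

**Remark 4.1** (i) The set $\Sigma$ is nowhere dense and has measure zero. By Fubini's theorem, both conclusions also hold for an open dense set of full measure in the space of polynomial data $(F,f,g)$ of degree at most $D$, for any $D\ge8R$.

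(ii) The rival terms in (4.11) correspond to the value function terms of [4, (4.26)], but each comparison has its own scalarization weight. Condition (S4) plays the part of the condition on the weight in [4, (4.7)]. The terms with $V$ extend the adjoint terms of [9, 10], and they resemble those in Avakov's Lagrangian for degenerate constraints [19].

(iii) No sign is asserted for $\beta_z$, or for $\mu_{zw}$ when $w\in Z$. Theorem 4.1(ii) shows that the rule still leaves only finitely many candidates.

## 5 Problems with unique lower-level multipliers, and examples

The rule takes a familiar form when the follower's normalized multiplier is unique in the following sense.

**Corollary 5.1** *Let $\pi\notin\Sigma$, and let $x$ be a regular local solution of $(P_\pi)$, whose data we again denote by $F,f,g$. Suppose that each $z\in Z$ is separated and that $\Lambda^\pm(z,z)$ is one-dimensional. Let $(y_z,\gamma_z)$ be the generator of $\Lambda(z,z)$, and put $L_z=y_z^\top f+\gamma_z^\top g$. Then there are $\nu,\alpha,\beta$ as in* (S1)*, vectors $u_z\in\mathbb R^m$, and $(y_{zw},\gamma_{zw})\in\Lambda(z,w)$ for the rivals $w\ne z$, such that*

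$$\begin{aligned}\alpha^\top\nabla G(x)+\sum_{z\in Z}\Big[&\nu_z\nabla_xF(x,z)+\beta_z^\top\nabla_xg(x,z)+u_z^\top\nabla^2_{zx}L_z(x,z)\\&+\sum_w\Big(y_{zw}^\top\big(\nabla_xf(x,w)-\nabla_xf(x,z)\big)+\gamma_{zw}^\top\nabla_xg(x,w)\Big)\Big]=0 .\end{aligned}$$

*Moreover, for each $z\in Z$, with all derivatives taken at $(x,z)$,*

$$\nu_z\nabla_zF+\beta_z^\top\nabla_zg+u_z^\top\nabla^2_{zz}L_z-\sum_wy_{zw}^\top\nabla_zf=0,$$

$$\nabla_zf_k\,u_z\le0,\qquad y_{z,k}\nabla_zf_k\,u_z=0,\qquad\gamma_{z,i}\nabla_zg_i\,u_z=0\qquad\text{for all } k,i.$$

*Proof* Put $\mu=(y_z,\gamma_z)$. Every member of a contact at $z$ has the form $(z,\lambda_j\mu,u_j)$. Since $y_z\neq0$, we have $\sum_j\lambda_j=0$. The functional of the contact is $\mu^\top\nabla d(z)u$ with $u=\sum_j\lambda_ju_j$, and $\nabla h_i(z)u=r_i\sum_j\lambda_j=0$ on $\operatorname{supp}\mu$. Summing over the contacts gives $V_{zi}=\mu_iu_z$. Now apply (S4) and (S5). □

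If $K(x)$ is convex and all $f_k(x,\cdot)$ are strictly convex, there are no rivals $w\ne z$, because the midpoint of $z$ and $w$ would strictly dominate $z$. Every response is then separated, and the sums over $w$ disappear.

**Example 5.1** Let $X=[-1,1]$ with $G=x^2-1$, let $B=[-4,4]$, and let

$$F=z^2,\qquad f=\big((z-x-1)^2,\ (z-x+1)^2\big),\qquad g=z^2-9 .$$

Then $W(x)=[x-1,x+1]$ and $\varphi(x)=(|x|+1)^2$.

For every small $\pi$, the set $W(x)$ is still the interval between the minimizers of $f_1$ and $f_2$. Near $x=0$, the function $\varphi_\pi$ is the maximum of two smooth functions with slopes close to $2$ and $-2$. So there is a regular local solution at which both endpoints are worst-case responses. At each endpoint the constraint is inactive and $\nabla_zF_\pi\ne0$.

Each weighted-sum problem has a unique solution, at which its $z$-derivative vanishes. The second equations of [4, (4.26) and (4.27)] therefore read $\nabla_zF_\pi=0$, which is false. Those conditions thus fail on an open set of problems, and the Hessian terms in Theorem 4.1 cannot be omitted.

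**Example 5.2** Let $X=[-1,1]$ with $G=x^2-1$, let $B=[-1,1]$, and let

$$F=x+z,\qquad f=(z^2,\ xz-z^2+z^3),\qquad g=(z+\tfrac12)(z-\tfrac14).$$

For small $\pi$, there is a smooth coordinate $\hat z$, close to $z$, in which $f_1=\text{const}+\hat z^2$. The odd part of $f_2$ is $\hat z\,\omega(x,\hat z)$, where $\omega$ is even in $\hat z$ and $C^2$-close to $x+\hat z^2$. Hence

$$\tfrac12\hat z^2\le\omega(x,\hat z)-\omega(x,0)\le2\hat z^2 .$$

Let $\bar x$ be the zero of $\omega(\cdot,0)$.

For $x\ge\bar x$, each feasible $\hat z>0$ is strictly dominated by a point just to the right of $-\hat z$. The worst-case response is then $\hat z=0$, and $\varphi_\pi$ is increasing.

For $x<\bar x$ close to $\bar x$, put $\delta=\frac14\sqrt{\bar x-x}$. Then $\omega(x,\delta)<0$, and $f_2$ is concave on $[-\delta,\delta]$. So $\hat z=\delta$ minimizes $f_2$ on this interval and is weakly efficient. It follows that

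$$\varphi_\pi(x)-\varphi_\pi(\bar x)\ge\tfrac18\sqrt{\bar x-x}-2(\bar x-x).$$

Thus, for every small $\pi$, the point $\bar x$ is a regular local solution at which $\varphi_\pi$ is not Lipschitz. Both objectives have zero derivative at the worst-case response, so the lower-level multiplier is not unique. Their second derivatives have opposite signs, so some multiplier has a singular Hessian.

Small perturbations therefore do not remove these degeneracies, and Theorem 4.1 covers them. For $\pi=0$, condition (S5) reads $1+V_2=0$ and $1+2V_1-2V_2=0$. It is satisfied by $V_1=-\frac32$ and $V_2=-1$.

## 6 Conclusions

For generically perturbed definable $C^3$ data, Mangasarian–Fromovitz regularity is the only qualification needed for a KKT-type rule in pessimistic semivectorial bilevel programming. The rule holds for nonconvex lower levels in every dimension, uses derivatives of order at most two, and has finitely many solutions. Three questions remain open. The first is whether perturbations of much lower degree suffice. The second is whether the rule holds on a residual set of smooth data that are not definable. The third is which sign conditions can be added for lower-level constraints that are active with zero multiplier.
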